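# Provably Near-Optimal Candidate Lists for Compressive Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many compressive summarizers fix a list of candidate compressions for each sentence before consulting the objective function. The greedy method of Sakaue et al. (2018) lists the root paths of each dependency tree. It achieves ratio Ω(1/λ) for any monotone submodular objective, where λ bounds the number of leaves of a tree. We ask which list is best.

For every tree with n chunks and every m above a fixed power of n, we give a randomized construction of at most m candidates. Its worst-case ratio is within a constant factor of that of the best list of m candidates *for that tree*, among lists independent of the objective and the length limit. This holds both for the greedy method and for optimally selecting one candidate per sentence. The ratio is Ω(min{1, √((log m)/λ)}). This order is optimal in the worst case, even if the lists may depend on the objective's values inside single sentences. Given the length limit, we also construct a deterministic list with one candidate per chunk, on which the greedy method achieves Ω(1/√λ).

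## 1 Introduction

Compressive summarization selects a rooted subtree of each sentence's dependency tree under a limit on the total length. A sentence can have exponentially many rooted subtrees. A common remedy is to prepare a short list of them and let an extractive method choose from it (Zajic et al., 2007). The list can then be reused for any objective function.

Sakaue et al. (2018) proved a guarantee for a method of this kind. Their list consists of the root paths, and their greedy algorithm achieves ratio ½(1−e^{−1/λ}). The factor λ enters only through their inequality (A4): the maximal paths of a summary are together at most λ times as long as the summary. This inequality is a property of the list, and the algorithm runs on any list. **Which candidates should a sentence offer, and how much can m of them achieve?**

Our contributions are as follows.

- **A better list of the same size.** Widening each root path, by an amount that depends on the length limit, improves the greedy ratio to Ω(1/√λ) (Theorem 1).
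- **A near-optimal list for every tree.** If m is at least a fixed power of the number of chunks, a list sampled by percolation is within a constant factor of the best list for the given tree and chunk lengths (Theorem 2).
- **The worst-case trade-off.** In that range of m, the best ratio is Θ(min{1, √((log m)/λ)}) (Theorems 2 and 3). In particular, a constant ratio requires 2^{Ω(λ)} candidates per sentence.

### 1.1 Related Work

Candidates are usually generated by linguistic rules or by k-best decoding (Zajic et al., 2007; Filippova and Alfonseca, 2015). We know of no previous study of optimal lists, and of no guarantee for fixed polynomial-size lists of better order in λ than that of Sakaue et al. (2018). Chekuri et al. (2026) study objective-independent set families in a different setting, that of nonnegative submodular and XOS maximization.

Methods that build subtrees while querying the objective can do better than fixed lists. Morita et al. (2013) obtain a constant ratio when the densest subtree can be found. Recursive greedy gives a logarithmic factor in quasi-polynomial time (Ghuge and Nagarajan, 2020). The covering version admits polylogarithmic factors in polynomial time (Calinescu and Zelikovsky, 2005; see arXiv:2612.31745 for recent improvements). We do not improve those factors. We determine what is lost by fixing the candidates first.

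Square-root bounds are familiar from general approximation results. Goemans et al. (2009) approximate monotone submodular functions within O(√n log n), which Iyer and Bilmes (2013) use for bicriteria guarantees under submodular costs. Barvinok (2014) approximates a symmetric convex body in ℝⁿ within √(εn) using roughly n^{1/ε} vertices. Our bound depends on the number of leaves instead of the dimension, gains a √(log n) factor at polynomial size, and keeps the length limit exactly. It also comes with a guarantee for each individual tree.

Several ingredients are borrowed. Our greedy analysis follows Khuller et al. (1999) and Sakaue et al. (2018). Covering by a random list is the random coding idea of Shannon (1959). Keeping the root component of an independent sample appears in the rounding of Garg et al. (2000). Hiding private elements among common ones, as in Theorem 3, is used by Indyk et al. (2014) and Dobzinski et al. (2014).

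### 1.2 Overview of Our Approach

Keep each chunk v independently with probability exp(−ℓ_v/τ), where ℓ_v is its length. A fixed piece of a subtree of length about τ log m then survives in one of polynomially many (in m) samples. The component containing it also includes unwanted chunks nearby.

If the unwanted chunks are short in total, a few such components cover the subtree. If they are long, we sample from them to build a new subtree and an objective on which *every* list of m candidates fails. These two cases match up to a constant factor.

## 2 Problem Statements

### 2.1 Summarization with Candidate Lists

A document is a forest of sentence trees. Its vertices are chunks with lengths ℓ_v > 0, and ℓ(Z) denotes the total length of a set Z. Let V_v be the vertex set of the path from the root to v, and define

$$d(v):=\ell(V_v),\qquad \mathrm{cl}(Z):=\bigcup_{v\in Z}V_v .$$

A *subtree* is a set S = cl(S) within one sentence. A *summary* is a union of subtrees with total length at most L. The objective g is monotone and submodular, with g(∅) = 0. We write g(Z | X) := g(X∪Z) − g(X), and OPT for the largest value of a summary.

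A *list* for a tree is a nonempty family of nonempty subtrees, called *candidates*. We consider two ways to use the lists.

- **Extraction** returns the best summary that consists of at most one candidate per sentence. We place no limit on its computation.
- **Greedy** is the algorithm of Sakaue et al. (2018), with candidates in place of paths. It discards candidates longer than L and starts with X = ∅. It repeatedly examines the unexamined candidate D ⊄ X maximizing g(D | X)/ℓ(D∖X), and adds D to X if ℓ(X∪D) ≤ L. It returns the better of X and the best single candidate.

### 2.2 Loss of a List

Fix a tree T and a list 𝒟. Let S range over nonempty subtrees, and let y range over nonnegative weights supported on S with y(S) = 1. We define the *losses* κ(𝒟) and α(𝒟) by

$$\frac1{\kappa(\mathcal D)}:=\min_{S,y}\ \max_{\substack{D\in\mathcal D\\ \ell(D)\le\ell(S)}} y(D),\qquad
\frac1{\alpha(\mathcal D)}:=\min_{S,y}\ \max_{\substack{D\in\mathcal D\\ \ell(D)\le\ell(S)}} y(D)\frac{\ell(S)}{\ell(D)},$$

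where an empty maximum is zero. We have 1 ≤ α(𝒟) ≤ κ(𝒟). These quantities determine the worst-case ratios of the two methods.

**Proposition 1.** *If every sentence's list has losses at most κ and α, then Extraction achieves ratio 1/κ and Greedy achieves ratio ½(1−e^{−1/α}) ≥ 1/(4α). Conversely, on documents containing T with list 𝒟, the worst-case ratios are at most 1/κ(𝒟) and 1/α(𝒟), even for modular objectives.*

Root paths have losses at most λ. Both losses approach λ on a star with a very long root, so improving the order of the guarantee requires a different list.

Let κ_m(T) and α_m(T) be the minimum losses over all lists for T with at most m candidates.

## 3 Candidate Lists

We fix a depth-first preorder of each tree. An *interval* is a set of consecutive vertices in this order. All proofs are in the appendices.

### 3.1 Widened Paths

Delete the vertices with d(v) > L, and let s := ⌈√λ⌉. Cut the preorder after every s-th leaf. This gives at most s *blocks*, each ending in a leaf. For each vertex v, define

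$$\rho(v):=\frac{\min\{d(v),\,L-d(v)\}}{s},$$

$$D_v:=\mathrm{cl}\{u \text{ in the block of } v:\ \ell(V_u\setminus V_v)\le\rho(v)\}.$$

**Theorem 1.** *If every sentence has at most λ leaves, Greedy with the candidates D_v achieves ratio ½(1−e^{−1/(12⌈√λ⌉)}).*

### 3.2 Percolation Lists

Let T have n vertices. For a vertex set Ξ and vertices a and u, let C(Ξ,a,u) be the largest subtree contained in Ξ∪V_a∪V_u.

**Algorithm 1** (input: T, ℓ, m)

1. If m ≥ 2ⁿ, return all nonempty subtrees.
2. Let 𝒯 be the set of integer powers of two that lie in [ℓ_v/(4n(n+8)), nℓ_v] for some v.
3. For each τ ∈ 𝒯, draw ⌈10n√m⌉ independent sets Ξ. Each contains every v independently with probability exp(−ℓ_v/τ).
4. For each drawn Ξ, all vertices a, u, w and every interval I, list the following set if it is nonempty:
$$\mathrm{cl}\{v\in C(\Xi,a,u)\cap I:\ d(v)\ge d(w)\}.$$

**Theorem 2.** *There is an absolute constant c₀ with the following property. Let T have n ≥ 2 vertices and λ leaves, and let m ≥ n^{c₀}. Algorithm 1 takes time polynomial in n and m and returns a list 𝒟 of at most m candidates. With probability at least 1−2^{−n},*

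$$\kappa(\mathcal D)=O(\kappa_m(T)),\qquad \alpha(\mathcal D)=O(\alpha_m(T)),\qquad \kappa(\mathcal D)=O\!\left(1+\sqrt{\lambda/\ln m}\right).$$

*All implied constants are absolute.*

Thus one list serves both methods and all length limits.

### 3.3 Limits of Candidate Lists

The last bound of Theorem 2 cannot be improved, even by scoring each sentence's compressions before listing them.

**Theorem 3.** *Let m ≥ λ ≥ 2. Consider any randomized rule that lists at most m candidates per sentence, given the forest, the lengths, L, and the values of g on sets lying within a single sentence. There is an instance with a coverage objective on which both Extraction and Greedy have expected value at most 60√((ln m)/λ)·OPT. Its sentences have at most λ leaves and λ+1 chunks.*

Consider documents whose sentences have at most λ leaves and at most m^{1/c₀} chunks, where m ≥ (λ+1)^{c₀}. By Proposition 1 and Theorems 2 and 3, the best ratio attainable by either method with m candidates per sentence is

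$$\Theta\!\left(\min\left\{1,\sqrt{\frac{\log m}{\lambda}}\right\}\right).$$

## 4 Conclusion

We determined the best candidate list for each sentence tree up to a constant factor, for all list sizes above a fixed polynomial. We also showed that one candidate per chunk already comes within O(√(log λ)) of the best worst-case ratio for poly(λ) candidates. Our constants are not tuned for short sentences. Whether linear-size lists can be made near-optimal for each tree remains open.

## Appendices

## A Proof of Proposition 1

Given sets X and S = {v₁,…,v_k}, put y(v_j) := g({v_j} | X∪{v₁,…,v_{j−1}}), and y := 0 outside S. By monotonicity and submodularity,

$$y(S)=g(S\mid X),\qquad y(Z)\le g(Z\mid X)\quad\text{for every }Z. \tag{A1}$$

Also, if D₁,…,D_k cover S, then any nonnegative y satisfies

$$\max_j y(D_j)\ge\frac{y(S)}k,\qquad \max_j\frac{y(D_j)}{\ell(D_j)}\ge\frac{y(S)}{\sum_j\ell(D_j)}. \tag{A2}$$

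**Lemma 1.** *Suppose that, for every nonempty subtree S with ℓ(S) ≤ L and all nonnegative weights y supported on S, some candidate D has ℓ(D) ≤ L and y(D)/ℓ(D) ≥ y(S)/(αℓ(S)). Then Greedy achieves ratio ½(1−e^{−1/α}).*

*Proof.* Consider an iteration in which g(X) < OPT and no examined candidate has yet been rejected. Apply (A1) to X and an optimal summary. In some sentence, the optimal subtree S has y(S)/ℓ(S) ≥ (OPT − g(X))/L. Hence some candidate D of length at most L satisfies

$$\frac{g(D\mid X)}{\ell(D)}\ge\frac{\mathrm{OPT}-g(X)}{\alpha L}>0 .$$

This candidate is not contained in X, so it is unexamined. The candidate D′ examined next therefore satisfies

$$\mathrm{OPT}-g(X\cup D')\le(\mathrm{OPT}-g(X))\exp\!\left(-\frac{\ell(D'\setminus X)}{\alpha L}\right).$$

Unless g(X) reaches OPT first, there is a first rejected candidate D′. At that iteration ℓ(X∪D′) > L. Multiplying the inequalities gives g(X) + g(D′) ≥ g(X∪D′) ≥ (1−e^{−1/α})OPT. The output is at least as good as both X and D′. ∎

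*Proof of Proposition 1.* The guarantee for Greedy follows from Lemma 1. For Extraction, apply (A1) to X = ∅ and an optimal summary. In each sentence, replace the optimal subtree by a candidate that is no longer and retains a 1/κ fraction of its weight. The result is feasible, and its value is at least OPT/κ by (A1).

For the converse, take S and y attaining the relevant minimum in Section 2.2. Put L := ℓ(S) and g := y, so that OPT ≥ 1. On T alone, Extraction obtains 1/κ(𝒟).

For Greedy, add a one-chunk sentence of length L and value 1/α(𝒟) + ε. It has the highest density and the highest value among candidates of length at most L. Greedy accepts it first, and nothing else then fits. Let ε → 0. ∎

## B Proof of Theorem 1

**Lemma 2.** *Each D_v has length at most min{2d(v), L}. Every nonempty subtree S with ℓ(S) ≤ L is covered by sets D_v of total length at most 12sℓ(S).*

*Proof.* Every vertex of a block lies on the root path of one of the block's at most s leaves. Each such path contributes at most ρ(v) outside V_v. Thus ℓ(D_v) ≤ d(v) + sρ(v), which proves the first claim.

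Call v *shallow* if d(v) ≤ L/2 and *deep* otherwise. We treat each block and each of the two types separately. Among the vertices of S of that block and type, repeatedly choose as a *center* one with the largest d that is not covered by the sets D_v of the earlier centers.

If v is chosen before v′, then

$$\ell(V_v\setminus V_{v'})\ge\ell(V_{v'}\setminus V_v)>\rho(v). \tag{A3}$$

Suppose v is not the only center of its block and type. Define its *tail* as V_v minus the paths of the other such centers. The tail equals V_v∖V_{v′} for one of them, v′.

Tails of the same block and type are disjoint. A vertex in a tail lies on the root paths of some, but not all, vertices of the block. Since its descendants form an interval, this happens for at most two blocks. Hence each vertex lies in at most two tails of each type.

*Shallow centers.* Here ρ increases with d. By (A3), the tail of v is longer than ρ(v), while ℓ(D_v) ≤ 2sρ(v). Shallow centers with tails therefore cost at most 4sℓ(S). There are at most s other shallow centers, each costing at most 2ℓ(S).

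*Deep centers.* Let a maximize d on S. Every deep center v has

$$\rho(v)\ge\frac{L-d(a)}s\ge\frac{\ell(S\setminus V_a)}s .$$

By (A3), at most 2s deep tails avoid V_a. In each block, at most one deep tail meets V_a, because vertices in distinct tails are not ancestors of one another. So there are at most 3s deep centers, each costing at most 2ℓ(S).

The total cost is at most 12sℓ(S). ∎

*Proof of Theorem 1.* By Lemma 2 and (A2), Lemma 1 applies with α = 12s. ∎

## C Proof of Theorem 2

If m ≥ 2ⁿ, both losses equal 1, so we assume m < 2ⁿ. Put K := ⌈ln m⌉ ≤ n. The algorithm lists O(n⁷√m log n) sets. We choose c₀ so that this number is at most m and

$$K\ge 2+2\ln(4n).$$

The list contains every root path V_v: take a = w = v and I = {v}.

We use two facts about the preorder.

- **(P1)** If an interval I starts at u, then cl(I) ⊆ I∪V_u.
- **(P2)** Let θ > 0. Any nonempty vertex set W can be cut, in preorder, into fewer than 1 + ℓ(W)/θ *runs*, each having length at most θ apart from its first vertex.

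For (P2), start a new run whenever the next vertex would violate the bound. Each new run is then charged to a set of length greater than θ, and these sets are disjoint.

A *request* is a tuple (A,a,b,h), where A is a subtree, a ∈ A, b > 0, h ≥ 0 and ℓ(A∖V_a) ≤ b. Its *target* is {v ∈ A : d(v) ≥ h}. Its *budget* is B := d(a) + 2b.

Fix a request and an integer q ≥ 8. Let τ be the power of two with

$$\frac b{2qK}<\tau\le\frac b{qK},$$

and put r := τ ln(4n), so that r ≤ b/16. Define

$$\delta(v):=\ell(V_v\setminus A),\qquad x(v):=\ell(V_a\setminus V_v),\qquad \mu(v):=\ell_v\,e^{-\delta(v)/\tau},$$

$$F:=\{v\notin A:\ \delta(v)\le r,\ d(v)\ge h-r\}.$$

The set F contains the unwanted chunks near A. Each v ∈ F satisfies μ(v) ≤ ℓ_v ≤ r.

Scan the preorder away from a, once forward and once backward. In each scan x is nondecreasing, since the lowest common ancestor with a can only move up.

We divide the vertices of F met in each scan into consecutive *groups*. A group starting at z has *capacity* γ := b + x(z). It becomes *full*, and is closed, as soon as its μ-weight reaches γ. Every group has μ-weight at most 2γ, and only the last group of a scan can fail to be full.

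We call the request *q-dense* if some scan has at least q full groups, and *q-sparse* otherwise.

**Lemma 3.** *Fix a q-sparse request with τ ∈ 𝒯. With probability at least 1 − ne^{−5n}, its target is covered by at most 75q listed candidates, each of length at most B.*

*Proof.* Apply (P2) to A∖V_a, if it is nonempty, with θ = Kτ/4. Cut the preorder of T just before the first vertex of each run. We obtain intervals I₁,…,I_p starting at vertices u₁,…,u_p of A, where p ≤ min{n, 2+8q}.

For v ∈ F, let γ(v) be the capacity of its group. Say that a sample Ξ *reaches* v ∉ A if V_v∖A ⊆ Ξ. At scale τ, this has probability e^{−δ(v)/τ}. Call Ξ *good for i* if the following conditions hold.

1. Ξ contains (A∩I_i)∖(V_a∪{u_i}).
2. Ξ reaches no v with δ(v) > r.
3. The sum of ℓ_v/γ(v) over the reached v ∈ F∩I_i is at most 4Σ_{v∈F∩I_i} μ(v)/γ(v).

Condition 1 holds with probability at least e^{−K/4} ≥ 1/√m. Conditions 2 and 3 each fail with probability at most 1/4, by the union bound and Markov's inequality, respectively. They depend only on vertices outside A, so they are jointly independent of condition 1.

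A sample is thus good for i with probability at least 1/(2√m). Except with probability ne^{−5n}, every i has a good sample Ξ_i. In that case, put

$$R:=\bigcup_i\big(C(\Xi_i,a,u_i)\cap I_i\big).$$

By (P1) and condition 1, R is a subtree containing A. Every vertex of (R∩I_i)∖A is reached by Ξ_i, so it has δ ≤ r. There are at most 2q groups, so condition 3 gives

$$\sum_{v\in R\cap F}\frac{\ell_v}{\gamma(v)}\le16q. \tag{A4}$$

The *region* of a group is the part of its scan that begins at its first vertex and ends just before the next group, or at the end of the scan. The vertices in no region form an interval around a that misses F.

Refine the intervals I_i at the boundaries of the regions. Then cut further, so that each interval contributes at most 1/2 to (A4). Each term of (A4) is at most 1/16, so a further cut is needed only after a contribution of at least 1/4. The number of intervals is therefore at most (2+8q) + 2q + 64q ≤ 75q.

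For each resulting interval I, let D := cl{v ∈ R∩I : d(v) ≥ h}. These sets cover the target, and the nonempty ones are listed in Step 4. It remains to bound ℓ(D).

Every v ∈ D∖A lies on the root path of some v′ ∈ R∖A with d(v′) ≥ h and δ(v′) ≤ r. Hence D∖A ⊆ R∩F. By (P1), the vertices of D∖A outside I lie on one root path, so their total length is at most r.

Suppose I lies in the region of a group starting at z. Then x ≥ x(z) throughout I, so ℓ(D∩A) ≤ d(a) − x(z) + b. Consequently,

$$\ell(D)\le\big(d(a)-x(z)+b\big)+\frac{b+x(z)}2+r\le B .$$

If I lies in no region, then ℓ(D) ≤ d(a) + b + r ≤ B. ∎

The next lemma shows that a dense request is an obstacle for every list.

**Lemma 4.** *If a request is q-dense, then q ≤ √(λ/K) and q ≤ 16κ_m(T). If also B ≤ 8h, then q ≤ 256α_m(T).*

*Proof.* For v ∉ A, we have μ(v) ≤ ∫_{δ(v)−ℓ_v}^{δ(v)} e^{−t/τ} dt. So the vertices outside A on any one root-to-leaf path have μ-weight at most τ. Hence

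$$qb\le\mu(F)\le\lambda\tau\le\frac{\lambda b}{qK},$$

which proves the first claim.

Now fix any list 𝒟′ with at most m candidates. Let G₁,…,G_q be full groups of one scan, in scan order. Give v ∈ F the weight

$$\omega(v):=1+\delta(v)/\tau\in[1,K/2].$$

From each G_j, make K independent draws, choosing v with probability μ(v)/μ(G_j). Keep the longest initial sequence of these draws whose total ω-weight is at most K. The kept weight in each group lies between K/2 and K.

Let y(v) be the total weight of the kept draws equal to v. Let S be the union of A and the root paths of all kept draws. Since δ(v) ≤ τω(v), we have

$$\ell(S)\le\ell(A)+\tau qK\le B,\qquad y(S)\ge qK/2. \tag{A5}$$

Fix D ∈ 𝒟′ with ℓ(D) ≤ B. If D meets none of G₁,…,G_q, then y(D) = 0. Otherwise let G_i be the first group it meets, and take v ∈ D∩G_i. Since V_v ⊆ D,

$$\ell(D\setminus V_a)\le B-(d(a)-x(v))=2b+x(v).$$

Every later group has μ(G_j) ≥ b + x(v). The groups are disjoint from each other and from V_a, so

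$$\sum_{j>i}\frac{\ell(D\cap G_j)}{\mu(G_j)}\le2 .$$

Let Y be the total weight of all draws, kept or not, that come from the groups G_j with j > i and fall in D. Because μ(u)e^{ω(u)} = eℓ_u for every u ∈ F,

$$\mathbb E\,e^{Y}\le\prod_{j>i}\left(1+\frac{e\,\ell(D\cap G_j)}{\mu(G_j)}\right)^{K}\le e^{2eK}.$$

Thus Pr[Y ≥ 7K] ≤ e^{(2e−7)K} < 1/m. The group G_i adds at most K to y(D). By the union bound and (A5), some outcome satisfies

$$y(D)\le8K\le\frac{16}q\,y(S)\qquad\text{for all }D\in\mathcal D'\text{ with }\ell(D)\le B .$$

Since ℓ(S) ≤ B, this gives κ(𝒟′) ≥ q/16.

Finally, suppose B ≤ 8h. Any D with y(D) > 0 meets F, so

$$\ell(D)\ge h-r\ge B/16\ge\ell(S)/16 .$$

Hence α(𝒟′) ≥ q/256. ∎

**Lemma 5.** *Let S be a nonempty subtree that is not a root path.*

*(a) S is covered by the targets of at most four requests, each with B ≤ ℓ(S).*

*(b) S is covered by the targets of at most n²+4 requests, each with B ≤ min{ℓ(S), 8h}, whose budgets sum to at most 36ℓ(S).*

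*In both cases, every request has b ∈ [ℓ_v/2, nℓ_v] for some vertex v.*

*Proof.* (a) Let a maximize d on S, and put b := ℓ(S∖V_a)/2. By (P2) with θ = b, the set S∖V_a splits into at most two runs.

Consider a run with first vertex u and remaining vertices W. By (P1), each v ∈ W has V_v ⊆ V_a∪V_u∪W. The sets V_v∩V_a and V_v∩V_u are nested, so V_v lies in V_a∪W or in V_u∪W. Let A and A′ be the largest subtrees contained in these two sets.

The requests (A,a,b,0) and (A′,u,b,0) cover the run and V_a. Their budgets are at most d(a) + 2b = ℓ(S).

(b) Use the same requests with h = ℓ(S)/8 to cover the vertices with d(v) ≥ ℓ(S)/8. Their budgets sum to at most 4ℓ(S).

For each h = ℓ(S)/2^i with i ≥ 4, define

$$S_h:=\mathrm{cl}\{v\in S:\ h\le d(v)<2h\}.$$

At most n of these sets are nonempty, and each nonempty one has ℓ(S_h) ≥ h. By (P2) with θ = h, it splits into at most min{n, 2ℓ(S_h)/h} runs.

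A run with first vertex u and remaining vertices W gives the request (V_u∪W, u, h, h), where V_u∪W is a subtree by (P1). Its budget is less than 4h ≤ ℓ(S). These requests cover all remaining vertices of S, and their budgets sum to at most 8Σ_h ℓ(S_h).

To bound this sum, let U := {v ∈ S_h : d(v) < h/2}. Below each leaf z of U, there is a path in S_h∖U of length greater than h/2 > d(z). These paths are disjoint, so ℓ(U) ≤ ℓ(S_h∖U). Therefore

$$\ell(S_h)\le2\,\ell(\{v\in S:\ h/2\le d(v)<2h\}).$$

Each vertex is counted on the right for at most two values of h. Hence Σ_h ℓ(S_h) ≤ 4ℓ(S), and all budgets sum to at most 36ℓ(S).

In every request above, b lies between ℓ(Z)/2 and ℓ(Z) for some nonempty vertex set Z. Taking v to be a longest chunk of Z proves the last claim. ∎

*Proof of Theorem 2.* Put

$$q_1:=8+\left\lfloor\min\{16\kappa_m(T),\sqrt{\lambda/K}\}\right\rfloor,$$

$$q_2:=8+\left\lfloor\min\{256\alpha_m(T),\sqrt{\lambda/K}\}\right\rfloor .$$

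Root paths are themselves listed. For every other nonempty subtree S, fix the requests of Lemma 5. By Lemma 4, those in (a) are q₁-sparse and those in (b) are q₂-sparse. Their scales τ belong to 𝒯, because q₁, q₂ ≤ n+8 and K ≤ n.

The conclusion of Lemma 3 holds for all these requests at once, except with probability at most

$$2^n(n^2+8)\,n\,e^{-5n}\le2^{-n}.$$

On this event, every S has two covers by candidates no longer than S. The first has at most 4·75q₁ members. The second has total length at most 36·75q₂·ℓ(S). By (A2),

$$\kappa(\mathcal D)\le300q_1,\qquad\alpha(\mathcal D)\le2700q_2 .$$

All three claims follow, since κ_m(T) ≥ α_m(T) ≥ 1. ∎

## D Proof of Theorem 3

Put k := ⌈√(λ ln m)⌉ and p := k/λ, so that p ≤ 2√((ln m)/λ). It suffices to prove the ratio bound 30p. This is trivial if p > 1/8, so we assume p ≤ 1/8. Then m ≥ λ ≥ 8 and pk ≥ ln m ≥ 2.

We define a random instance with N := λ² stars. Each star has a root of length k and λ leaves of length 1. Independently for every star and every i, the i-th leaf carries a fresh *private* word with probability p. Otherwise it carries the i-th of λ *common* words.

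We add 2N *decoys*. Each is a one-chunk sentence of length k carrying ⌈6pk⌉ ≤ 7pk fresh words. The objective counts the distinct words carried by the selected leaves and decoys. The length limit is L := 2kN.

Within one star, g always equals the number of selected leaves. The lists are therefore independent of which words are private. Call a star *exceptional* if one of its candidates D carries at least 6pℓ(D) private words. Let E be the number of exceptional stars.

**Lemma 6.** *Both methods obtain at most λ² + λE + 7pL, and 𝔼[λE] ≤ N.*

*Proof.* A binomial variable Z satisfies Pr[Z ≥ t] ≤ 2^{−t} whenever t ≥ 6𝔼Z. Every candidate of a star has length at least k. It therefore makes the star exceptional with probability at most 2^{−6pk} ≤ m^{−4}. Hence 𝔼[λE] ≤ λNm^{−3} ≤ N.

Extraction covers at most λ common words and at most λE words in exceptional stars. All its other words come at density at most 7p. This proves its bound.

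Suppose Greedy accepts its first candidate D from a nonexceptional star. Before this step, at least k units of length remain. So no decoy has been rejected, and not all decoys have been accepted. An unexamined decoy has density at least 6p, so g(D | X) ≥ 6pℓ(D). Thus D covers a new common word.

It follows that Greedy enters at most λ nonexceptional stars. These contribute at most λ², the exceptional stars at most λE, and the decoys at most 7pL. The best single candidate has value at most λ. ∎

*Proof of Theorem 3.* By Lemma 6, the better of the two methods has expected value at most

$$2N+14pkN\le15pkN .$$

A feasible summary takes every star's root and up to k of its private leaves. The number Z of private leaves in a star has mean k and variance at most k. Hence

$$\mathbb E\min\{k,Z\}=k-\tfrac12\,\mathbb E|Z-k|\ge k-\tfrac12\sqrt k\ge\tfrac k2 ,$$

and 𝔼[OPT] ≥ kN/2. By averaging, there is a fixed instance on which both methods obtain at most 30p·OPT in expectation over the rule's randomness. ∎
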